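\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\reg}{\mathrm{reg}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

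\title[A Short Proof of No-Regret Learning]{A Short Proof of No-Regret Learning in the
High-dimensional Nonparametric Contextual Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the theorem of Iwazaki, Komiyama, and Imaizumi that explore-then-commit with
kernel interpolation has sublinear regret for low-rank contexts whose dimension is a power
of the horizon. Their proof rests on an operator-norm linearization of random kernel
matrices and on the bias and variance bounds of Liang and Rakhlin. We give a short proof
that uses neither. A leave-one-out identity reduces the problem to entrywise estimates on
the Gram matrix and a rough lower bound on its least eigenvalue. The latter follows by
splitting the coordinates into two halves. The only concentration tools are Hoeffding's
inequality and one application of the matrix Chernoff inequality. For inner-product
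kernels, the argument also doubles the admissible range of the rank exponent.
\end{abstract}

\maketitle

\section{Introduction}

In a contextual bandit problem, a learner repeatedly sees a feature vector for each of $K$
arms, pulls one arm, and receives a noisy reward. Kernel methods allow the mean reward to
be a nonlinear function of the features. Their usual regret guarantees are expressed
through the maximum information gain \citep{srinivas,krause}, and the standard estimates of
this quantity deteriorate quickly as the dimension $d$ grows.

\citet{iki} showed that stochastic contexts make much larger dimensions tractable. Their
main theorem concerns $d=\Theta(T^{\tau_1})$, where $T$ is the horizon, and contexts whose
covariance has rank $\varepsilon d$ with $\varepsilon=\Theta(T^{-\tau_2})$. It states that
exploring for $\Theta(Kd)$ rounds, interpolating the observed rewards, and then acting
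greedily gives sublinear regret at an explicit rate. The theorem has one version for
inner-product kernels and one for radial basis function (RBF) kernels (their Theorems 4.8
and 4.9).

The proof has several layers. The Gram matrix is linearized in operator norm by the trace
method of \citet{elkaroui}. Following \citet{lr}, the variance is transferred to the
linearized model, and the bias is bounded by an empirical process argument. Both bounds
depend on empirical eigenvalues, which must then be estimated.

Regret requires less than this. The loss in one round is bounded, so it suffices to control
a \emph{truncated} prediction error. Regret is also an expectation, so the test context can
be exchanged with any training context. These two observations let us read the error
directly off the inverse of one Gram matrix.

Our contributions are as follows.
\begin{itemize}
\item We bound the truncated error of kernel interpolation, bias and variance together,
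whenever the Gram matrix is bounded below by a constant multiple of $\gamma I$ and is close
in Frobenius norm to $\gamma I$ plus a low-rank matrix (Lemma~\ref{lem:loo}). The low-rank
matrix enters only through its rank.
\item We deduce the no-regret theorem (Theorem~\ref{thm:main}). For inner-product kernels,
it holds for $\tau_2<\tau_1/2$ instead of $\tau_2<\tau_1/4$, with a rate at least as good as
the original. For RBF kernels, we obtain the original range and rate without two side
conditions that turn out to be unsatisfiable (Remark~\ref{rem:rbf}).
\item As a by-product, a shorter exploration phase gives sublinear regret and small lenient
regret without any rank assumption (Theorem~\ref{thm:lenient}).
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:etc} recall the model and the algorithm.
Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes.
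The entire proof of the main theorem is Appendix~\ref{app:details} followed by
Appendix~\ref{app:main}.

\subsection{Related work}

\textbf{Approximation of kernel matrices:}
We know of no proof of the regret theorem other than the original. Its random matrix step
has a simpler modern counterpart: \citet{krm} replace the trace method by decoupling and
the noncommutative Khintchine inequality. Substituting their technique would leave the bias
bound, the variance bound, and the estimates of empirical eigenvalues in place. Our proof
removes these steps and never shows that the Gram matrix is close to its linearization in
operator norm. We do retain the entrywise Taylor expansion of \citet{elkaroui}, together
with the insight of \citet{lr} that its diagonal term acts as a ridge penalty.

\textbf{Risk of kernel interpolation:}
Up to logarithms, our error bound is $r/N+N/r^2$ for $N$ samples with $r$ active
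coordinates. This shape is due to \citet{lrz}, who prove it by the small-ball method. They
also bound the least eigenvalue by retaining one positive term of a power series, an idea
we use. Their theorem assumes an entire kernel profile with nonnegative coefficients,
including a positive one of degree at least five, and a target in the range of the kernel
operator. It therefore does not cover the present setting. \citet{bs} give general bounds
in terms of the Mercer decomposition, which we do not need.

\textbf{Sources of our tools:}
The formula for leave-one-out residuals through the inverse Gram matrix is classical
\citep{dubrule,rippa}, as is its use with exchangeability; see \citet{bachmann} for a recent
account. Applying matrix Chernoff to an entrywise product, written as a sum of independent
positive semidefinite matrices, is a device from the analysis of neural tangent kernels
\citep[e.g.,][]{os}. There the summands come from hidden units. Here they come from half of
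the coordinates of the contexts.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, $e_j$ for a standard basis
vector, and $\delta_{jl}$ for the Kronecker delta. The Euclidean, operator, and Frobenius
norms are $\|\cdot\|$, $\|\cdot\|_\op$, and $\|\cdot\|_F$. The positive semidefinite order
is $\succeq$. The entrywise product and powers are $M\circ M'$ and $M^{\circ p}$, with
$M^{\circ0}=\one\one^\top$. Asymptotic notation refers to $T\to\infty$, with constants that
depend only on the fixed parameters of the problem, and $\tilde O$ hides powers of $\log T$.

\subsection{Problem setup}
There are $K=O(1)$ arms. In round $t\in[T]$, the learner sees contexts
$X^{(1)}(t),\dots,X^{(K)}(t)$ in a compact set $\Omega\subset\R^d$. These tuples are i.i.d.\
over rounds, with arbitrary dependence between arms. The learner picks an arm $I(t)$ and
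receives
\[
 f_*^{(I(t))}\bigl(X^{(I(t))}(t)\bigr)+\xi(t).
\]
The noises $\xi(t)$ are centered, have variance at most $\sigma^2$, and are independent of
each other and of the contexts. The regret is $R(T)=\sum_{t=1}^T\reg(t)$, where
\[
 \reg(t)=\Ep\Bigl[\max_{i\in[K]}f_*^{(i)}\bigl(X^{(i)}(t)\bigr)
 -f_*^{(I(t))}\bigl(X^{(I(t))}(t)\bigr)\Bigr].
\]

\section{Explore-then-Commit with Kernel Interpolation}\label{sec:etc}

We analyze the explore-then-commit (EtC) algorithm of \citet{iki} without modification. Let
$k$ be a positive definite kernel on $\Omega$ with $k(x,x)\le1$, and let $\mH$ be its
reproducing kernel Hilbert space.
\begin{enumerate}
\item During the first $T_0=NK$ rounds, cycle through the arms. This yields $N$
context--reward pairs $(x_j,y_j)$ for each arm.
\item For each arm $i$, let $\hat f^{(i)}$ be the element of $\mH$ of least norm that
interpolates the pairs of that arm.
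\item In each later round, pull an arm maximizing $\hat f^{(i)}(X^{(i)}(t))$.
\end{enumerate}
When the Gram matrix of $x_1,\dots,x_N$ is invertible, $\hat f^{(i)}$ exists and is a linear
combination of the functions $k(\cdot,x_j)$, $j\in[N]$. Otherwise it may be defined by any
measurable rule.

\section{Theoretical Analysis}\label{sec:analysis}

We state the hypotheses first, then the error bound, and then its consequences for regret.

\subsection{Assumption and kernels}

\begin{assumption}[Basic condition]\label{asmp:basic}
There are constants $B$ and $b$ such that, for every arm $i$:
\begin{enumerate}
\item[(i)] $f_*^{(i)}\in\mH$ and $\|f_*^{(i)}\|_\mH\le B$;
\item[(ii)] $X^{(i)}(t)$ is distributed as $(\Sigma^{(i)})^{1/2}Z^{(i)}$, where
$\|\Sigma^{(i)}\|_\op\le1$ and the coordinates of $Z^{(i)}$ are independent, centered, of
variance one, and bounded by $b$ in absolute value.
\end{enumerate}
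\end{assumption}

\begin{definition}[Classes of kernels]\label{def:kernel}
The kernel has one of the following forms, for a fixed function $h$.
\begin{enumerate}
\item \textbf{Inner-product class}: $k(x,x')=h(\langle x,x'\rangle/d)$, where $h\in C^3$,
$h(0)>0$, $h'(0)>0$, and $h''\ge\underline c>0$ on $[0,1]$.
\item \textbf{RBF class}: $k(x,x')=h(\|x-x'\|^2/d)$, where
\begin{equation}\label{eq:schoenberg}
 h(s)=\int_{[0,\infty)}e^{-us}\,\mu(\mathrm du)
\end{equation}
for a finite positive measure $\mu$ that is not concentrated at $0$.
\end{enumerate}
\end{definition}

The first class is that of \citet{iki}. They leave the sign of $\underline c$ implicit, but
their proof uses $\underline c>0$. Some curvature is necessary: in the setting below, an
affine $h$ gives a Gram matrix of rank less than $N$, so noisy data cannot in general be
interpolated.

By the theorem of \citet{schoenberg}, the second class consists of exactly the continuous
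nonconstant $h$ for which $k$ is positive definite on $\R^d$ for every $d$. It includes the
Gaussian, Laplace, rational quadratic, and Mat\'ern kernels, which are all the RBF examples
listed by \citet{iki}. No differentiability at $0$ is required.

\begin{assumption}[Low-rank regime]\label{asmp:lowrank}
Each $\Sigma^{(i)}$ has the form $\diag(1,\dots,1,0,\dots,0)$ with rank $r=\varepsilon d$.
Moreover, $d=\Theta(T^{\tau_1})$ and $\varepsilon=\Theta(T^{-\tau_2})$, where
$\tau_1\in(0,1)$ and $\tau_2\in(0,\tau_1/2)$.
\end{assumption}

\subsection{Estimation error analysis}

Let $X$ be a fresh context of arm $i$. We measure accuracy by the truncated error
\[
 \mE^{(i)}=\Ep\min\Bigl\{1,\bigl(\hat f^{(i)}(X)-f_*^{(i)}(X)\bigr)^2\Bigr\},
\]
where the expectation is over both $X$ and the exploration data.

\begin{theorem}[Estimation error]\label{thm:error}
Let $k$ belong to either class, and let Assumptions~\ref{asmp:basic}
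and~\ref{asmp:lowrank} hold. If $N=\Theta(d)$, then for every arm $i$,
\[
 \mE^{(i)}=O\Bigl(\varepsilon+\frac{\log^4d}{d\varepsilon^2}\Bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Let $G$ be the Gram matrix of the $N$ training contexts together with the test context, and
let $\gamma$ be the implicit ridge parameter. The leave-one-out identity bounds the error by
a constant times $(1+\|I-\gamma G^{-1}\|_F^2)/N$, provided that $\gamma G^{-1}$ is bounded.
The quadratic term of the kernel ensures this. The affine part of the kernel has rank
$O(r)$ and contributes $O(r/N)$. The off-diagonal entries of the remainder are
$\tilde O(\gamma/r)$ and contribute $\tilde O(N/r^2)$. Appendix~\ref{app:details} gives the
full proof.
\end{proof}

Theorem~\ref{thm:error} takes the place of the conditional, untruncated risk bound in
Theorem~4.6 of \citet{iki}. We neither use nor reprove that intermediate result.

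\subsection{No-regret guarantee}

\begin{theorem}[No-regret EtC]\label{thm:main}
Let $k$ belong to either class, and let Assumptions~\ref{asmp:basic}
and~\ref{asmp:lowrank} hold. Put $\tau_*=\min\{\tau_2,\tau_1-2\tau_2\}>0$. Then EtC with any
$T_0=\Theta(Kd)$ satisfies
\[
 R(T)=O\Bigl(d+T\sqrt\varepsilon+\frac{T\log^2d}{\varepsilon\sqrt d}\Bigr)
 =\tilde O\bigl(T^{\max\{\tau_1,\,1-\tau_*/2\}}\bigr).
\]
In particular, $R(T)=o(T)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[Comparison for the inner-product class]
Theorem~4.8 of \citet{iki} assumes $\tau_2<\tau_1/4$ and has
$\overline\tau=\min\{\tau_1/2,\tau_2,\tau_1-4\tau_2\}$ in place of $\tau_*$. Since
$\tau_*\ge\overline\tau$, Theorem~\ref{thm:main} contains it. The inequality is strict when
$\tau_2>\tau_1/5$.
\end{remark}

\begin{remark}[Comparison for the RBF class]\label{rem:rbf}
Theorem~4.9 of \citet{iki} has the same range of $\tau_2$ as ours. Its regret exponent is
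$\max\{\tau_1,1-2\tau_1,1-c\tau_1,1-\tau_*/2\}$, which is no smaller than ours. It concerns
positive definite kernels with a positive, decreasing, convex profile $h\in C^3$, under the
side conditions
\[
 \|X^{(i)}(t)\|=o(d^{-c})\qquad\text{and}\qquad
 h(0)-h(2\varepsilon)+2\varepsilon h'(2\varepsilon)\ge\underline c\,\varepsilon
\]
for constants $c,\underline c>0$. The first condition contradicts
$\Ep\|X^{(i)}(t)\|^2=\varepsilon d\to\infty$. The second also fails if $h$ is $C^3$ up to
$0$, because its left side is then $O(\varepsilon^2)$. The printed statement is therefore
vacuously true. To obtain a statement with content, we drop both conditions and read
positive definiteness as holding on all of $\R^d$. This is the RBF case of
Theorem~\ref{thm:main}.
\end{remark}

\subsection{Lenient regret and general covariances}

This subsection is not needed for Theorem~\ref{thm:main}. For $\Delta>0$, the lenient regret
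is $R_\Delta(T)=\sum_{t=1}^T\max\{\reg(t)-\Delta,0\}$.

\begin{theorem}[Short exploration]\label{thm:lenient}
Let $k$ belong to either class, let Assumption~\ref{asmp:basic} hold, and let
$d=\Theta(T^\tau)$ with $\tau\in(0,1)$. Suppose that
$\varrho=\min_i\tr\Sigma^{(i)}\to\infty$. Then EtC with $N=\lceil\varrho^{1/3}\rceil$
satisfies
\[
 R(T)=O\bigl(\varrho^{1/3}+T\varrho^{-1/6}\bigr)=o(T),
\]
and $R_\Delta(T)=O(\varrho^{1/3})$ for each fixed $\Delta>0$.
\end{theorem}

The proof is in Appendix~\ref{app:lenient}.

\begin{remark}
Theorem~4.11 of \citet{iki} gives $R_\Delta(T)=O(d)$ for three covariance families with
$\varrho=\Theta(d)$, when the normalized trace is small in terms of $\Delta$. For all three,
Theorem~\ref{thm:lenient} gives $R_\Delta(T)=O(d^{1/3})$ and sublinear ordinary regret, with
no smallness condition. The tuning differs: they keep $d/N$ constant, and we make no claim
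about lenient regret under their choice of $N$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The no-regret property of EtC with kernel interpolation follows from a rank count, an
entrywise Taylor expansion, and a constant-factor bound on one eigenvalue. Truncation and
exchangeability make finer spectral information unnecessary. Our eigenvalue bound uses the
independence of the coordinates of the contexts, whereas the leave-one-out lemma holds for
every context distribution and every bounded kernel.

\appendix

\section{Details of Theorem \ref{thm:error}}\label{app:details}

We use three standard facts.
\begin{itemize}
\item \textbf{Schur product theorem.} If $M,M'\succeq0$, then $M\circ M'\succeq0$.
\item \textbf{Hoeffding's inequality} \citep{hoeffding}. A sum of at most $p$ independent
variables with values in $[-v,v]$ deviates from its mean by more than $z\sqrt p$ with
probability at most $2\exp(-z^2/(2v^2))$.
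\item \textbf{Matrix Chernoff inequality} \citep[Corollary 5.2]{tropp}. If $M_a$ are finitely
many independent $n\times n$ matrices with $0\preceq M_a\preceq\rho I$ and
$\sum_a\Ep M_a\succeq\nu I$, then $\sum_aM_a\succeq(\nu/2)I$ with probability at least
$1-n\exp(-\nu/(8\rho))$.
\end{itemize}
We also use that the operator norm of a symmetric matrix is at most its largest absolute
row sum.

Fix an arm and drop its index. Put $n=N+1$. Let $x_1,\dots,x_N$ be the exploration contexts,
with noises $\xi_1,\dots,\xi_N$, and let $x_n$ be the fresh context. Define the $n\times n$
matrices
\[
 G=\bigl(k(x_j,x_l)\bigr)_{j,l},\qquad S=\bigl(\langle x_j,x_l\rangle/d\bigr)_{j,l}.
\]

\subsection{Leave-one-out bound}

\begin{lemma}\label{lem:loo}
Suppose that $\|f_*\|_\mH\le B$. Fix numbers $\gamma,m>0$ and $c\in(0,1]$. Let $\mA$ be the
event that
\[
 G\succeq c\gamma I\qquad\text{and}\qquad
 \rank L+\gamma^{-2}\|G-\gamma I-L\|_F^2\le m\quad\text{for some }L\in\R^{n\times n}.
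\]
Then
\[
 \mE\le\Pr(\mA^c)+\frac{2\bigl(B^2+(1+\sigma^2)m\bigr)}{c^2n}.
\]
\end{lemma}

\begin{proof}
On $\mA$, put $A=\gamma G^{-1}$, so that $0\preceq A\preceq c^{-1}I$. Let $a=Ae_n$,
$\bff=(f_*(x_j))_{j\in[n]}$, and $\eta=\hat f(x_n)-f_*(x_n)$.

Since $Ga=\gamma e_n$, the functional $g\mapsto\sum_{j=1}^na_jg(x_j)$ vanishes on
$k(\cdot,x_1),\dots,k(\cdot,x_N)$, and hence on $\hat f$. As $\hat f$ interpolates the data,
this says that
\[
 -a_n\eta=(A\bff)_n+\sum_{j\le N}a_j\xi_j.
\]
Writing $1=a_n+(1-a_n)$ gives $\min\{1,|\eta|\}\le|a_n\eta|+|1-a_n|$. Square this inequality
and average over the noise:
\begin{align*}
 \Ep\bigl[\min\{1,\eta^2\}\mid x_1,\dots,x_n\bigr]
 &\le2(A\bff)_n^2+2\sigma^2\sum_{j\le N}a_j^2+2(1-a_n)^2\\
 &\le2(A\bff)_n^2+2(1+\sigma^2)\|(I-A)e_n\|^2.
\end{align*}
The contexts are exchangeable, and $\mA$ is invariant under permuting them. In expectation
we may therefore replace the index $n$ by an average over all indices:
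\begin{equation}\label{eq:average}
 \mE\le\Pr(\mA^c)+\frac2n\,
 \Ep\Bigl[1_{\mA}\bigl(\|A\bff\|^2+(1+\sigma^2)\|I-A\|_F^2\bigr)\Bigr].
\end{equation}

It remains to bound the two norms on $\mA$. The number $\bff^\top G^{-1}\bff$ is the squared
norm of the projection of $f_*$ onto the span of the $k(\cdot,x_j)$, so it is at most $B^2$.
Since $c\gamma\le G_{11}\le1$,
\[
 \|A\bff\|^2\le c^{-1}\bff^\top A\bff\le c^{-1}\gamma B^2\le c^{-2}B^2.
\]
Next, let $P$ be the orthogonal projection onto $\ker L$. Then
$(I-A)P=G^{-1}(G-\gamma I-L)P$. Also $\|I-P\|_F^2=\rank L$ and $\|I-A\|_\op\le c^{-1}$. Hence
\begin{align*}
 \|I-A\|_F^2&=\|(I-A)(I-P)\|_F^2+\|(I-A)P\|_F^2\\
 &\le c^{-2}\rank L+(c\gamma)^{-2}\|G-\gamma I-L\|_F^2\le c^{-2}m.
\end{align*}
Substituting both bounds into \eqref{eq:average} proves the lemma.
\end{proof}

\subsection{Estimates on the Gram matrix}

For the rest of this appendix, the hypotheses of Theorem~\ref{thm:error} hold and $T$ is
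large. Put $\theta=(\log d)/\sqrt r$. Then $\varepsilon\to0$ and $\theta\to0$, while
$r/\sqrt n=\Theta(T^{\tau_1/2-\tau_2})$ grows like a positive power of $d$.

\begin{lemma}\label{lem:design}
With probability $1-O(1/d)$,
\begin{equation}\label{eq:design}
 \max_{j,l}|S_{jl}-\varepsilon\delta_{jl}|\le\varepsilon\theta
 \qquad\text{and}\qquad S^{\circ2}\succeq\frac{\varepsilon^2}{8}I.
\end{equation}
\end{lemma}

\begin{proof}
The active coordinates of the contexts form an $n\times r$ matrix with independent entries.
Split it as $[U\ V]$, where $U$ has $\lceil r/2\rceil$ columns, and put $W=VV^\top$. Thus
$dS=UU^\top+W$.

Apply Hoeffding's inequality with $v=b^2$ and $z=\log d$ to the $O(d^2)$ entries of $dS$,
$W$, and $V^\top V$. With probability $1-O(1/d)$, the entries of $dS$ and $W$ are within
$\sqrt r\log d$ of their means, and those of $V^\top V$ are within $\sqrt n\log d$ of
theirs. This gives the first claim, as well as
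\begin{equation}\label{eq:W}
 \min_jW_{jj}\ge\frac r4,\qquad
 \|W\|_\op=\|V^\top V\|_\op\le n+r\sqrt n\log d\le2r\sqrt n\log d.
\end{equation}

Condition on any $V$ satisfying \eqref{eq:W}. Let $D_a$ be the diagonal matrix whose
diagonal is the $a$-th column of $U$. Expanding the square and using the Schur product
theorem,
\[
 d^2S^{\circ2}\succeq2\,(UU^\top)\circ W=2\sum_aD_aWD_a.
\]
The matrices $D_aWD_a$ are independent and positive semidefinite. Each has norm at most
$2b^2r\sqrt n\log d$ and mean $\diag(W_{jj})\succeq(r/4)I$. Matrix Chernoff with $\nu=r^2/8$
gives $d^2S^{\circ2}\succeq(r^2/8)I$, except with probability at most
\[
 n\exp\Bigl(-\frac{r}{128\,b^2\sqrt n\log d}\Bigr)=O(1/d).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:taylor}
There is a deterministic $\gamma>0$ with the following property. Whenever
\eqref{eq:design} holds, $G\succeq(\gamma/36)I$ and $G=\gamma I+L+E$, where
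\[
 \rank L\le r+2,\qquad \max_j|E_{jj}|=O(\gamma\theta),\qquad
 \max_{j\ne l}|E_{jl}|=O(\gamma\theta^2).
\]
\end{lemma}

\begin{proof}
\emph{Inner-product class.} Let $\kappa=h''(0)/2>0$ and $g(s)=h(s)-h(0)-h'(0)s$. Near $0$ we
have $g(s)=\kappa s^2+O(|s|^3)$ and $g'(s)=O(|s|)$. Take
\[
 \gamma=g(\varepsilon)=(\kappa+o(1))\varepsilon^2,\qquad L=h(0)\one\one^\top+h'(0)S.
\]
Then $L\succeq0$ has rank at most $r+1$. By \eqref{eq:design},
$E_{jj}=g(S_{jj})-g(\varepsilon)=O(\varepsilon^2\theta)$, and
$E_{jl}=g(S_{jl})=O(\varepsilon^2\theta^2)$ for $j\ne l$.

The absolute row sums of $G-L-\kappa S^{\circ2}$ are
$O(\varepsilon^3+n\varepsilon^3\theta^3)$. This is $o(\varepsilon^2)$, because
$n\varepsilon\theta^3=O(r^{-1/2}\log^3d)$. Therefore
$G\succeq\kappa S^{\circ2}-o(\varepsilon^2)I\succeq(1/8-o(1))\gamma I$.

\smallskip
\emph{RBF class.} By \eqref{eq:schoenberg}, $h''$ is positive and decreasing on
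$(0,\infty)$. For $s>0$, define
\[
 \Gamma(s)=h(0)-h(s)+sh'(s)=\int\bigl(1-(1+us)e^{-us}\bigr)\mu(\mathrm du)
 =\int_0^svh''(v)\,\mathrm dv,
\]
and take $\gamma=\Gamma(2\varepsilon)=4\int_0^\varepsilon vh''(2v)\,\mathrm dv$. The function
$\Gamma$ is increasing, and the monotonicity of $h''$ gives
\begin{equation}\label{eq:Gamma}
 \tfrac12\varepsilon^2h''(\varepsilon)\le\Gamma(\varepsilon)\le\gamma\le4\Gamma(\varepsilon).
\end{equation}

Put $s_{jl}=S_{jj}+S_{ll}-2S_{jl}$, so that $G_{jl}=h(s_{jl})$, and take
$L_{jl}=h(2\varepsilon)+h'(2\varepsilon)(s_{jl}-2\varepsilon)$. The columns of $L$ lie in the
span of $\one$, $(S_{jj})_j$, and the columns of $S$, so $\rank L\le r+2$. We have $E_{jj}=0$
by the choice of $\gamma$. For $j\ne l$, we have
$|s_{jl}-2\varepsilon|\le4\varepsilon\theta\le\varepsilon$. Taylor's theorem and
\eqref{eq:Gamma} then give $|E_{jl}|\le8h''(\varepsilon)\varepsilon^2\theta^2\le16\gamma\theta^2$.

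For the lower bound, \eqref{eq:design} implies $S^{\circ2}\succeq\frac19\diag(S_{jj}^2)$.
Taking the entrywise product with $S^{\circ(p-2)}\succeq0$ gives
$S^{\circ p}\succeq\frac19\diag(S_{jj}^p)$ for all $p\ge2$. For $u\ge0$, let
$D=\diag(e^{-uS_{jj}})$. Discarding the positive semidefinite terms $p=0,1$, we obtain
\[
 \bigl(e^{-us_{jl}}\bigr)_{j,l}=\sum_{p\ge0}\frac{(2u)^p}{p!}DS^{\circ p}D
 \succeq\frac19\diag\bigl(1-(1+2uS_{jj})e^{-2uS_{jj}}\bigr).
\]
Integrating against $\mu$ yields $G\succeq\frac19\diag(\Gamma(2S_{jj}))$. Since
$2S_{jj}\ge\varepsilon$, \eqref{eq:Gamma} gives $G\succeq(\gamma/36)I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
By Lemmas~\ref{lem:design} and~\ref{lem:taylor}, the event in Lemma~\ref{lem:loo} has
probability $1-O(1/d)$ for $c=1/36$ and a deterministic $m=O(r+n\theta^2+n^2\theta^4)$. Hence
\[
 \mE=O\Bigl(\frac1d+\frac rn+\frac{\log^2d}{r}+\frac{n\log^4d}{r^2}\Bigr)
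 =O\Bigl(\varepsilon+\frac{\log^4d}{d\varepsilon^2}\Bigr).\qedhere
\]
\end{proof}

\section{Proofs of the Regret Bounds}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Since $k(x,x)\le1$, every reward function is bounded by $B$. Each round therefore costs at
most $2B$. For $t>T_0$, let $\eta_i$ be the error of $\hat f^{(i)}$ at $X^{(i)}(t)$. The
greedy arm has the largest estimated reward, so its true reward is within
$2\max_i|\eta_i|$ of the best. The cost of the round is thus at most
\[
 \min\bigl\{2B,\,2\max_i|\eta_i|\bigr\}\le2\max\{1,B\}\sum_i\min\{1,|\eta_i|\}.
\]
The contexts of round $t$ are independent of the exploration data. By Jensen's inequality,
\begin{equation}\label{eq:regret}
 \reg(t)\le2\max\{1,B\}\sum_{i\in[K]}\sqrt{\mE^{(i)}}\qquad(t>T_0).
\end{equation}
Exploration costs at most $2BT_0=O(d)$. Summing \eqref{eq:regret} and applying
Theorem~\ref{thm:error} gives the first bound on $R(T)$. The second follows from
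$d=\Theta(T^{\tau_1})$, $\varepsilon=\Theta(T^{-\tau_2})$, and
$d\varepsilon^2=\Theta(T^{\tau_1-2\tau_2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lenient}}\label{app:lenient}

\begin{proof}
Fix an arm, define $n$, $G$, $S$, and $s_{jl}$ as in Appendix~\ref{app:details}, and put
$\varepsilon=\tr\Sigma/d\in(0,1]$. Expanding $dS_{jl}=Z_j^\top\Sigma Z_l$ in the independent
coordinates gives
\[
 \Ep(S_{jl}-\varepsilon\delta_{jl})^2\le(2+b^2)\frac{\tr(\Sigma^2)}{d^2}
 \le(2+b^2)\frac{\varepsilon^2}{\varrho}.
\]
For the inner-product class, take
\[
 F=S-\varepsilon I,\qquad L=h(0)\one\one^\top,\qquad
 \gamma=h(\varepsilon)-h(0)\ge\varepsilon h'(0).
\]
For the RBF class, take
\[
 F_{jl}=(1-\delta_{jl})(s_{jl}-2\varepsilon),\qquad L=h(2\varepsilon)\one\one^\top,\qquad
 \gamma=h(0)-h(2\varepsilon)\ge\varepsilon|h'(\varepsilon)|.
\]
In both cases $L\succeq0$ and $\Ep\|F\|_F^2=O(n^2\varepsilon^2/\varrho)$.

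Suppose that $\|F\|_F\le\varepsilon$. Apply the mean value theorem entrywise, on $[-1,2]$ in
the first case and on $[\varepsilon,3\varepsilon]$ in the second. It gives
$\|G-\gamma I-L\|_F\le C\gamma\|F\|_F/\varepsilon$ for a constant $C\ge1$ depending only on
$h$. By Markov's inequality, $\|F\|_F\le\varepsilon/(2C)$ except with probability
$O(n^2/\varrho)$. On this event $\|G-\gamma I-L\|_F\le\gamma/2$, and so
$G\succeq(\gamma/2)I$. Lemma~\ref{lem:loo} with $c=1/2$ and $m=2$ now gives
\[
 \mE=O(n^2/\varrho+1/n)=O(\varrho^{-1/3}).
\]
By \eqref{eq:regret}, $\reg(t)=O(\varrho^{-1/6})$ for all $t>T_0$, which is below $\Delta$
when $T$ is large. Exploration costs $O(\varrho^{1/3})$, and both claims follow.
\end{proof}

\end{document}
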